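\documentclass{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\life}{\operatorname{life}}
\newcommand{\eps}{\varepsilon}

\title{Distribution-free stability of single-linkage modules at a fixed threshold,\\ with Gaussian guarantees after model selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The modules found by the Graphical Lasso are clusters of a single linkage dendrogram. Devijver, Gallopin and Molinier bounded the change in the heights of this dendrogram when one Gaussian observation is replaced. We study the discrete outputs: the modules, the selected model and the edges.

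Our main theorem holds for $n$ iid observations from an arbitrary distribution on $\mathbb{R}^p$. At any fixed threshold on the uncentered sample covariance or correlation matrix, replacing $k$ observations by independent copies changes $O(\bar r\sqrt{k\log(p^2/\bar r)/n})$ modules in expectation, where $\bar r<p$ is the expected number of merges. This order is attained for $k=1$, and the statement is false for the complete, average, McQuitty and Ward linkages.

We then consider the question, left open by these authors, of stability after model selection. We take Gaussian data with unit variances and bounded spectrum, $p\ge\sqrt n$, and modules of at most $b$ variables. The modules are selected by penalized likelihood or by the threshold version of the slope heuristic, with a penalty constant bounded below. A Graphical Lasso with fixed penalty is then run in each module. On average over tuning constants in a window of width $w$, the expected number of modules and edges that change is at most $p\,(k/n)^{1/4}$ times a polynomial in $b$, $\log p$ and $1/w$. No condition on signal strength, sparsity or irrepresentability is used.
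\end{abstract}

\section{Introduction}

A statistical conclusion is hard to interpret if it disappears when a few observations are exchanged for others from the same population \cite{Yu}. Algorithmic stability makes this requirement precise \cite{BE}. It is most delicate when the output is discrete, because an arbitrarily small change in the data can then alter the result.

Network inference is a typical case. A Gaussian graphical model encodes conditional dependencies by the support of the inverse covariance matrix. Given a sample covariance matrix $S$ and $\lambda>0$, the Graphical Lasso \cite{YL,FHT} estimates this support by that of
\[
\hat\Theta(\lambda;S)=\underset{\Theta\succ0}{\operatorname{argmin}}\Big\{-\log\det\Theta+\tr(S\Theta)+\lambda\sum_{i,j}|\Theta_{ij}|\Big\}.
\]
By \cite{WFS,MH}, it can be computed as follows:
\begin{enumerate}
\item[Step 1] Split the variables into modules, the connected components of the graph $\{ij:|S_{ij}|>\lambda\}$;
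\item[Step 2] Solve the problem above on the submatrix of each module.
\end{enumerate}
Step 1 is a cut of a single linkage dendrogram \cite{TWS}. In \cite{DG}, the cut is chosen by a penalized likelihood calibrated with the slope heuristic \cite{BM}, and Step 2 receives its own penalty.

Devijver, Gallopin and Molinier \cite{DGM} argue that this decomposition is stable by construction. Building on \cite{CM}, they prove that replacing one of $n$ Gaussian observations moves the heights of the dendrogram by at most $2p/((n-1)\sqrt\alpha)$, with probability $1-\alpha$. A bound on heights does not control the partition obtained by a cut, since many merges may take place near the cut. Their evidence for the stability of the clusters and of the networks is experimental. They leave open the stability of single linkage combined with model selection, in particular with the slope heuristic.

Existing guarantees for discrete outputs are mostly of two kinds. Support recovery theorems imply stability, but they need irrepresentability and a minimal signal strength \cite{RWRY}, which exclude near-ties. Resampling methods \cite{MB,StARS} modify the estimator. Bagging and other forms of ensembling are stable on every data set \cite{SBW,BS}, and they lead to stable model selection if one accepts a set of models as output \cite{ASW}. For the Graphical Lasso itself, the leave-one-out bounds of \cite{LKA} concern the norm of the estimate, not its support. Minimum spanning trees and single linkage have also been studied under other perturbations, namely resampling of independent edge weights \cite{IP} and deletion of a clustered object \cite{LHBP}. Here, one observation affects all the weights at once, and the weights may be arbitrarily dependent.

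We show that \textbf{the modules of Step 1 are stable under every sampling distribution, with no resampling and no margin condition}. The proof extends Kane's theorem on the average sensitivity of intersections of halfspaces \cite{Kane} from a Boolean function to the rank function of a graph. The telescoping scheme is Kane's, and the grouping of observations follows Peres \cite{Peres}. Distribution-free stability of order $n^{-1/2}$ for voting classifiers goes back to Devroye and Wagner \cite{DW}.

Our contributions are the following:
\begin{itemize}
\item For iid observations with any law and any fixed threshold, we bound the expected number of modules that change (Theorem \ref{thm:free}). When the expected number of merges is at least one, the change relative to it is $O(\sqrt{k\log p/n})$. The bound is sharp for $k=1$, and it fails for the four other linkages compared in \cite{DGM}.
\item For well-conditioned Gaussian models with $p\ge\sqrt n$ and a cap on the size of the modules, we prove that single linkage followed by penalized likelihood or by the threshold slope heuristic is stable, for most values of the tuning constants (Theorem \ref{thm:sel}). This answers the question of \cite{DGM} under these restrictions.
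\item In the same setting, we prove the stability of the edges inferred with a fixed penalty. We do the same for the edges of the ordinary Graphical Lasso that lie in small modules (Theorem \ref{thm:edges}).
\end{itemize}

Section \ref{sec:free} contains the distribution-free result, its sharpness and the comparison of linkages. Section \ref{sec:gauss} follows the full method from the merges to the selected clustering and to the network. Section \ref{sec:disc} discusses what remains open.

\section{Theoretical result for the stability of the modules}\label{sec:free}

Let $\mathbf y_1,\ldots,\mathbf y_n$ be iid vectors in $\mathbb{R}^p$, $p\ge2$, with an arbitrary distribution. Set
\[
S=\frac1n\sum_{t=1}^n\mathbf y_t\mathbf y_t^\top,\qquad R_{ij}=\frac{S_{ij}}{\sqrt{S_{ii}S_{jj}}},
\]
with $R_{ij}=0$ if the denominator vanishes. Fix $1\le k\le n$. The perturbed sample is obtained by replacing $\mathbf y_1,\ldots,\mathbf y_k$ by independent copies, and a tilde marks the quantities computed from it.

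For a symmetric matrix $A$ and $\lambda\ge0$, let $G_\lambda(A)$ be the graph on $[p]=\{1,\ldots,p\}$ whose edges are the pairs $i\ne j$ with $|A_{ij}|>\lambda$. Let $B_\lambda(A)$ be the partition into its connected components. These partitions are the cuts of the single linkage dendrogram of $|A|$. We compare them with a classical lattice distance (see \cite{Day}).

\begin{defi}
The \emph{number of merges} of a partition $B$ of $[p]$ is $r(B)=p-|B|$. If $B\vee B'$ denotes the finest common coarsening of $B$ and $B'$, we set
\[
d(B,B')=2r(B\vee B')-r(B)-r(B').
\]
\end{defi}

Up to a factor $3$, this distance counts the modules that are not reproduced exactly.

\begin{prop}\label{prop:metric}
The function $d$ is a metric, and $d(B,B')=r(B)-r(B')$ if $B'$ refines $B$. Viewing partitions as sets of blocks, we have $|B\setminus B'|\le2d(B,B')$ and $d(B,B')\le|B\triangle B'|\le3d(B,B')$.
\end{prop}

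\begin{proof}
For a set $F$ of edges, let $\rk(F)$ be the number of edges in a spanning forest of $([p],F)$. It equals $r(B)$ when $B$ is the partition into components. The function $\rk$ is monotone and submodular, so $r(B\vee B'')+r(B')\le r(B\vee B')+r(B'\vee B'')$. This is the triangle inequality.

A block of $B\vee B'$ made of $a$ blocks of $B$ and of $a'$ blocks of $B'$ contributes $a+a'-2$ to $d$. If $a=a'=1$, it is a common block. Otherwise none of these blocks is common, and we have $a\le2(a+a'-2)$ and $a+a'\le3(a+a'-2)$. The remaining claims follow.
\end{proof}

The main step is an inequality on the discrete cube. For $x\in\{\pm1\}^m$, let $x^l$ be $x$ with its $l$th coordinate flipped.

\begin{defi}
Let $\sigma\in\{\pm1\}^m$. A function $f\colon\{\pm1\}^m\to\{0,1\}$ is \emph{$\sigma$-monotone} if it is nondecreasing in $\sigma_lx_l$ for every $l$.
\end{defi}

The indicator that an affine function of $x$ is positive is $\sigma$-monotone, where $\sigma$ is the vector of signs of its coefficients. We use the convention $\operatorname{sign}(0)=1$.

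\begin{prop}\label{prop:cube}
Let $e_1,\ldots,e_J$ be edges on $[p]$, possibly repeated, and let $f_a$ be $\sigma^a$-monotone for $1\le a\le J$. Set
\[
F_a(x)=\{e_{a'}:a'\le a,\ f_{a'}(x)=1\},\qquad g_a(x)=\rk F_a(x)-\rk F_{a-1}(x),
\]
and let $B(x)$ be the partition into components of $F_J(x)$. If $x$ is uniform on $\{\pm1\}^m$, then
\[
\sum_{l=1}^m\E\,d\big(B(x),B(x^l)\big)\le2\sum_{a=1}^J\E\big[g_a(x)\langle\sigma^a,x\rangle\big].
\]
\end{prop}

\begin{proof}
Define
\[
d_a(x,l)=2\rk\big(F_a(x)\cup F_a(x^l)\big)-\rk F_a(x)-\rk F_a(x^l),
\]
so that $d_0=0$ and $d_J(x,l)=d(B(x),B(x^l))$. Fix $a$, $x$ and $l$, and write $\{x,x^l\}=\{x^+,x^-\}$ with $\sigma^a_lx^+_l=1$.

Suppose that the rank of the union increases at step $a$. Then $f_a$ equals $1$ at one of the two points, hence at $x^+$ by monotonicity. Moreover, the endpoints of $e_a$ are not connected in $F_{a-1}(x^+)\cup F_{a-1}(x^-)$, so they are not connected in $F_{a-1}(x^+)$. Thus $g_a(x^+)=1$. In all cases, the rank of the union therefore increases by at most $g_a(x^+)$, and
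\[
d_a(x,l)-d_{a-1}(x,l)\le2g_a(x^+)-g_a(x^+)-g_a(x^-)=\sigma^a_lx_l\big(g_a(x)-g_a(x^l)\big).
\]
The right side has expectation $2\E[g_a(x)\sigma^a_lx_l]$. We conclude by summing over $a$ and $l$.
\end{proof}

We can now state our main result.

\begin{theorem}\label{thm:free}
Let the observations be iid with any distribution, let $\lambda\ge0$ be deterministic, and let $A$ be either $S$ or $R$. With $\bar r=\E\,r(B_\lambda(A))$, we have
\[
\E\,d\big(B_\lambda(A),B_\lambda(\tilde A)\big)\le c_A\,\bar r\,\sqrt{\frac{k\log(p^2/\bar r)}{n}},
\]
where $c_S=4$ and $c_R=14$. The right side is read as $0$ if $\bar r=0$.
\end{theorem}

\begin{proof}
The case $\bar r=0$ is immediate, so we assume $\bar r>0$.

\textbf{Reduction to the cube.} Let $m=\lfloor n/k\rfloor\ge n/(2k)$, and choose $m$ disjoint groups of $k$ indices. Let $(\mathbf y'_t)$ be an independent copy of the sample. For $x\in\{\pm1\}^m$, form a sample by using $\mathbf y'_t$ in the groups $l$ with $x_l=-1$, and $\mathbf y_t$ everywhere else. Its covariance matrix is affine in $x$:
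\[
S(x)=H^0+\sum_{l=1}^mx_lH^l,
\]
where the matrices $H^l$ depend only on the data $(\mathbf y_t,\mathbf y'_t)_t$. For every $x$ and $l$, the pair $(S(x),S(x^l))$ has the law of $(S,\tilde S)$. From now on, $x$ is uniform and independent of the data.

Given the data, we attach to each triple $\gamma=(i,j,\xi)$, with $i<j$ and $\xi=\pm1$, a finite family of monotone functions carrying the edge $ij$. One of these functions will equal $1$ exactly when $\xi A_{ij}(x)>\lambda$. We also construct a variable $Z_\gamma$ and a constant $\mu$ such that $Z_\gamma\ge\langle\sigma^a,x\rangle$ for all members $a$ of the family, and
\begin{equation}\label{eq:subg}
\E\,e^{\theta(Z_\gamma-\mu)}\le e^{\theta^2m/2}\qquad\text{for all }\theta>0.
\end{equation}

\textbf{Covariances.} The family consists of the single function $\one\{\xi S_{ij}(x)>\lambda\}$. We take $Z_\gamma=\langle\sigma,x\rangle$, where $\sigma_l=\operatorname{sign}(\xi H^l_{ij})$. Then \eqref{eq:subg} holds with $\mu=0$.

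\textbf{Correlations.} By the inequality of arithmetic and geometric means, $\xi R_{ij}(x)>\lambda$ if and only if, for some $s>0$,
\begin{equation}\label{eq:amgm}
2\xi sS_{ij}(x)-\lambda\big(s^2S_{ii}(x)+S_{jj}(x)\big)>0 .
\end{equation}
This is also true when a diagonal entry vanishes. The left side is affine in $x$, and the coefficient of $x_l$ is a polynomial in $s$ of degree at most two. Let $\sigma_l(s)$ be its sign. We discard the finitely many roots of those polynomials that are not identically zero. The inequality is strict and the cube is finite, so finitely many of the remaining values of $s$ suffice in \eqref{eq:amgm}. They define the family, and we set $Z_\gamma=\max_s\langle\sigma(s),x\rangle$, the maximum being over all remaining $s>0$.

Each $\sigma_l(s)$ changes at most twice as $s$ increases. Let $J_1(s)$ and $J_2(s)$ be the sets of coordinates that have changed at least once and twice, respectively. Then
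\[
\langle\sigma(s),x\rangle=\langle\sigma(0+),x\rangle-2\sum_{l\in J_1(s)}\sigma_l(0+)x_l+2\sum_{l\in J_2(s)}\sigma_l(0+)x_l .
\]
Both sets increase with $s$ and do not depend on $x$. By the reflection principle, a simple random walk with at most $m$ steps has expected maximum at most $\sqrt m$. Hence $\E[Z_\gamma\mid\text{data}]\le4\sqrt m$. Flipping one coordinate of $x$ changes $Z_\gamma$ by at most $2$, so the bounded differences inequality gives \eqref{eq:subg} with $\mu=4\sqrt m$.

\textbf{Conclusion.} List the families one after the other, and apply Proposition \ref{prop:cube} given the data. Let $h_\gamma$ be the sum of the $g_a$ over the family $\gamma$. All its members carry the same edge, so $h_\gamma\in\{0,1\}$. Moreover $\sum_\gamma\E h_\gamma=\bar r$. We obtain
\[
m\,\E\,d\big(B_\lambda(A),B_\lambda(\tilde A)\big)\le2\sum_\gamma\E[h_\gamma Z_\gamma].
\]
There are fewer than $p^2$ triples. Jensen's inequality for the weights $h_\gamma/\bar r$, together with \eqref{eq:subg}, gives
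\[
\exp\Big(\frac\theta{\bar r}\sum_\gamma\E[h_\gamma(Z_\gamma-\mu)]\Big)\le\frac1{\bar r}\sum_\gamma\E\big[h_\gamma e^{\theta(Z_\gamma-\mu)}\big]\le\frac{p^2}{\bar r}e^{\theta^2m/2}.
\]
Optimizing over $\theta$ yields $\sum_\gamma\E[h_\gamma Z_\gamma]\le\bar r\big(\mu+\sqrt{2m\log(p^2/\bar r)}\big)$. For $S$, the result follows from $m\ge n/(2k)$. For $R$, we also use $p^2/\bar r\ge4$, which gives $4\le2.5\sqrt{2\log(p^2/\bar r)}$.
\end{proof}

The function $u\mapsto u\sqrt{\log(p^2/u)}$ increases on $(0,p]$, so the bound is always at most $c_A\,p\sqrt{k\log p/n}$. Proposition \ref{prop:cube} holds with the same proof for the rank function of any matroid. Kane's inequality corresponds to rank one.

The matrices $S$ and $R$ are uncentered, but for Gaussian data and $k<n$ centering is harmless. The two centered scatter matrices can be written $W_0+W$ and $W_0+\tilde W$. Here $W_0$ is Wishart with $n-k-1$ degrees of freedom and is independent of $(W,\tilde W)$, while $W$ and $\tilde W$ are Wishart with $k$ degrees of freedom. Compare both matrices with $W_0+W'$, where $W'$ is an independent copy of $W$. The triangle inequality then gives Theorem \ref{thm:free} with $n-1$ in place of $n$ and doubled constants.

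The rate cannot be improved, even for independent variables.

\begin{prop}\label{prop:sharp}
Let $k=1$ and $n\ge2\log(8p)$, and let the coordinates of the observations be independent uniform signs, so that $S=R$. There is $\lambda$ such that $\bar r>0$ and
\[
\E\,d\big(B_\lambda(S),B_\lambda(\tilde S)\big)\ge\frac{\bar r}8\sqrt{\frac{2\log(8p)}n}.
\]
For a universal constant $C$, we also have $\bar r\ge p^{-C}$ when $n\ge C\log p$. The bound of Theorem \ref{thm:free} is then attained up to a constant.
\end{prop}

\begin{proof}
Let $\nu$ be the smallest integer with the parity of $n$ such that $\nu\ge\sqrt{2n\log(8p)}$. Then $2\le\nu\le n$. Take $\lambda=(\nu-1)/n$, and let $X=nS_{12}$, which is a sum of $n$ independent signs. Set
\[
q=\PP(|X|\ge\nu),\qquad q'=\PP(|X|\ge\nu>|\tilde X|).
\]
Hoeffding's inequality gives $q\le1/(4p)$.

For attainable values $s\ge\nu$, we have $\PP(X=s+2)/\PP(X=s)=(n-s)/(n+s+2)\le1-\nu/n$. Hence $\PP(|X|=\nu)\ge q\nu/n$. Given $|X|=\nu$, the replacement decreases $|X|$ with probability at least $1/4$. Thus $q'\ge q\nu/(4n)$.

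For fixed $i$, the pairs $(S_{ij},\tilde S_{ij})$, $j\ne i$, are iid. The probability that $i$ is isolated in $G_\lambda(\tilde S)$ but not in $G_\lambda(S)$ is therefore
\[
(1-q)^{p-1}-(1-q-q')^{p-1}\ge(p-1)q'(1-2q)^{p-2}\ge(p-1)q'/2 .
\]
By Proposition \ref{prop:metric}, $\E d\ge p(p-1)q'/4$. Since $q\le\bar r\le p(p-1)q/2$, we get $\E d\ge\bar r\nu/(8n)$. The last claim follows from the standard bound $\PP(X\ge\nu)\ge c\,e^{-\nu^2/(cn)}$, valid for $\nu\le cn$ with a universal $c>0$ \cite{MS}.
\end{proof}

For the other linkages compared in \cite{DGM}, a single observation can change every module.

\begin{prop}\label{prop:other}
Let $k=1$ and $p\ge n\ge200$. There are a distribution on two points of $\mathbb{R}^p$ and a height $h$ with the following property. Apply the complete, average, McQuitty or Ward linkage (through its Lance--Williams recursion) to the dissimilarities $1-|R_{ij}|$, and cut at height $h$. With probability at least $1/3$, the partitions obtained from the two samples have no block in common and are at distance $p-1$.
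\end{prop}

\begin{proof}
Let $v_1=0$, $v_{j+1}=v_j+j^2/n$ and $z_j=1+\zeta j+\zeta^2v_j$, for a small $\zeta>0$. An observation equals $(1,\ldots,1)$ or $(z_1,\ldots,z_p)$, each with probability $1/2$. Let $K$ be the number of observations of the second kind, and suppose that $t=K/n\in[0.4,0.6]$. Then $R_{ij}=\cos(\alpha_i-\alpha_j)$, where $\alpha_j=\arctan(z_j\sqrt{t/(1-t)})$. As $\zeta\to0$ with $n$ and $p$ fixed, Taylor's formula gives
\[
\alpha_{j+1}-\alpha_j=\sqrt{t(1-t)}\;\zeta\Big(1+\frac\zeta n\big[(j-K)^2-K^2-K\big]+O(\zeta^2)\Big).
\]
For small $\zeta$, these gaps increase strictly as $j$ moves away from $K$ on either side. Moreover,
\[
1-|R_{ij}|=(1+o(1))\,u\,(i-j)^2,\qquad u=t(1-t)\zeta^2/2\in[0.12\zeta^2,\,0.125\zeta^2].
\]

Take $h=0.15\zeta^2$. Two singletons are within $h$ exactly when they are consecutive. The dissimilarity between a merged pair $\{j,j+1\}$ and a singleton is at least $(1+o(1))u$ times $4$, $5/2$, $5/2$ and $3$ for the four linkages respectively. It thus exceeds $h$. Each recursion returns a value above $h$ when the two old dissimilarities exceed $h$ and the merge has height at most $h$. So two merged pairs are also more than $h$ apart.

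Below height $h$, the algorithm therefore matches consecutive singletons greedily. It starts with $\{K,K+1\}$ and moves outwards, forming exactly the pairs $\{j,j+1\}$ with $j\equiv K \pmod 2$. If $\tilde K=K\pm1$, the two matchings are complementary in the path $1,\ldots,p$. They then have no common block, and their distance is $p-1$. By Hoeffding's inequality, this happens with both counts in $[0.4n,0.6n]$ with probability at least $1/2-4e^{-n/50}\ge1/3$.
\end{proof}

\section{Stability of the full method}\label{sec:gauss}

We now let the data choose the cut, and we infer the edges. We first describe the method. We then show that 1/ few merges are nearly tied, at all levels simultaneously, 2/ the selected clustering is stable, 3/ the network is stable.

\subsection{Setting}\label{sec:setting}

Throughout this section, the observations are iid $\mathcal N_p(0,\Sigma)$, where $\Sigma_{jj}=1$ for all $j$ and the eigenvalues of $\Sigma$ lie in $[1/M,M]$. We assume $p\ge\max(3,\sqrt n)$. We do not assume that $\Sigma$ is block diagonal or that $\Sigma^{-1}$ is sparse.

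Fix an integer $2\le b\le n$. Let $\mathcal B(S)$ be the collection of the partitions $B_\lambda(S)$, $\lambda\ge0$, whose blocks have at most $b$ elements. For a partition $B$, set
\[
\ell(B)=\sum_{I\in B}\log\det S_I,\qquad D(B)=\sum_{I\in B}\frac{|I|(|I|-1)}2,
\]
where $S_I$ is the principal submatrix indexed by $I$. Up to a constant, $\frac n2\ell(B)$ is the negative maximal log-likelihood of the block diagonal model. Following \cite{DG}, we define
\begin{equation}\label{eq:crit}
\hat B(\kappa)=\underset{B\in\mathcal B(S)}{\operatorname{argmin}}\Big\{\frac n2\ell(B)+\kappa D(B)\Big\},
\end{equation}
with ties resolved in favor of the finest partition. We write $\tilde B(\kappa)$ for the same quantity on the perturbed sample.

\begin{defi}\label{def:rules}
Fix $\kappa_0>0$ and $w\in(0,1]$. Let $V_1,V_2$ be independent and uniform on $[0,1]$, independent of the data, and common to the two samples. The selected partition is $\hat B=\hat B(\kappa)$, where $\kappa$ is given by one of two rules.
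\begin{itemize}
\item \emph{Penalized likelihood:} $\kappa=\kappa_*e^{wV_1}$, for a deterministic $\kappa_*\ge\kappa_0$.
\item \emph{Slope heuristic:} $\kappa=2e^{wV_1}\hat\kappa_{\min}$, where
\[
\hat\kappa_{\min}=\inf\{\kappa\ge\kappa_0:D(\hat B(\kappa))\le T\},\qquad T=T_*+wpV_2,
\]
for a deterministic $T_*\ge0$.
\end{itemize}
The partition selected on the perturbed sample is $\tilde B$.
\end{defi}

In the limit $w=0$, the first rule gives AIC for $\kappa_*=1$ and BIC for $\kappa_*=\frac12\log n$. The second gives the threshold version of the dimension jump (\cite{AM} and \cite[Eq.~(20)]{Arlot}), with a floor $\kappa_0$. The variables $V_1,V_2$ are a way to average over a small window of tuning constants.

Below, $c$ and $C$ denote positive constants that depend only on $M$ and $\kappa_0$. We set
\[
L=\log p,\qquad\eps=L^{3/2}\sqrt{k/n}.
\]
Distances between partitions are at most $2p$, and the networks we consider have at most $pb/2$ edges. The bounds of Theorems \ref{thm:sel} and \ref{thm:edges} are therefore trivial unless
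\begin{equation}\label{eq:small}
b^6\eps\le c_0,
\end{equation}
where $c_0$ is a small constant. We assume \eqref{eq:small} in all propositions and proofs of this section.

By Bernstein's inequality and a union bound, there is a universal $C_0\ge1$ such that the event
\[
\Omega=\Big\{\|S-\Sigma\|_{\max}\vee\|\tilde S-\Sigma\|_{\max}\le C_0\sqrt{L/n},\quad\|S-\tilde S\|_{\max}\le\delta\Big\},\qquad\delta=\frac{C_0L\sqrt k}n,
\]
has probability at least $1-p^{-6}$. Note that $\delta\sqrt{nL}=C_0\eps$. On $\Omega$, the diagonal entries of $S$ and $\tilde S$ lie in $[1/2,2]$. Their principal submatrices of size at most $b$ have eigenvalues in $[1/(2M),2M]$. The complement of $\Omega$ contributes at most $p^{-4}\le\eps$ to the expected distances below, and we will not mention it again.

\subsection{Stability of the merges: how many near-ties?}

A data-dependent cut may fall anywhere, so we need a bound that is uniform in the level.

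\begin{defi}
For $h>0$, let $N(h)$ be the maximum over $\lambda\ge0$ of the number of pairs $\{i,j\}$ that satisfy $\lambda<|S_{ij}|\le\lambda+h$ and lie in a block of $B_\lambda(S)$ of size at most $b$.
\end{defi}

We use Nazarov's inequality \cite{Nazarov} in the form given in \cite{CCK}. If $X_1,\ldots,X_J$ are jointly Gaussian, with arbitrary means and variances at least $v^2>0$, then for all real $a$ and all $h>0$,
\begin{equation}\label{eq:naz}
\PP\big(a<\max_jX_j\le a+h\big)\le\frac hv\big(\sqrt{2\log J}+2\big).
\end{equation}
We combine it with the random sampling technique of Clarkson and Shor \cite{CS}.

\begin{prop}\label{prop:window}
For $h\ge\delta$, we have $\E[N(h)\one_\Omega]\le Cbph\sqrt{nL}$.
\end{prop}

\begin{proof}
Let $U$ be a random subset of $[p]$ that contains each index independently with probability $1/b$. For $j\notin U$, let $\mu_j=\max_{u\in U}|S_{uj}|$, with $\mu_j=0$ if $U$ is empty.

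Consider a pair $\{i,j\}$, $i<j$, counted in $N(h)$ at level $\lambda$. The vertex $j$ has at most $b-1$ neighbors in $G_\lambda(S)$. With probability at least $b^{-1}(1-1/b)^{b-1}\ge1/(eb)$, we have $j\notin U$ and $i$ is the only neighbor of $j$ in $U$. In that case $\mu_j=|S_{ij}|$. For a given $j$, these events are disjoint for different $i$. On $\Omega$ we have $\mu_j\le2$, and $h\ge1/n$. It follows that, on $\Omega$,
\[
N(h)\le2eb\;\E_U\max_{0\le a\le2n}X_a,\qquad X_a=\#\{j\notin U:ah<\mu_j\le(a+1)h\}.
\]

Fix a nonempty $U$. Write the $n\times p$ data matrix as $Y=Y'+M^{-1/2}Z$, where $Z$ has iid standard Gaussian entries and is independent of $Y'$. This is possible because all eigenvalues of $\Sigma$ are at least $1/M$. Condition on $Y'$ and on the columns of $Z$ indexed by $U$. This determines the event $\{\min_{u\in U}S_{uu}\ge1/2\}$, which contains $\Omega$, and we work on this event.

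The variables $\mu_j$, $j\notin U$, are now independent. Each is the maximum of $2|U|$ jointly Gaussian variables, with variances $S_{uu}/(Mn)\ge1/(2Mn)$. By \eqref{eq:naz}, each $X_a$ is a sum of independent Bernoulli variables, with mean at most $\bar m=Cph\sqrt{nL}$. Thus $\E e^{X_a}\le e^{2\bar m}$, and $\E\max_aX_a\le2\bar m+\log(2n+1)$. Since $p\ge\sqrt n$ and $h\ge\delta$, we have $ph\sqrt{nL}\ge L\ge c\log(2n+1)$, which completes the proof.
\end{proof}

\subsection{Stability of the selected clustering}

The penalty in \eqref{eq:crit} is much smaller than the likelihood gained by merging strongly correlated variables. We will see that only weak merges are in competition. Their gains are controlled by the next proposition.

\begin{prop}\label{prop:lik}
Let $B'$ refine $B$, where the blocks of $B$ have size at most $b$. Let $\mathcal P$ be the set of pairs joined in $B$ and separated in $B'$. On $\Omega$,
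\begin{equation}\label{eq:gain}
c\sum_{ij\in\mathcal P}S_{ij}^2\le\ell(B')-\ell(B)\le C\sum_{ij\in\mathcal P}S_{ij}^2,
\end{equation}
and the same holds for $\tilde S$ and $\tilde\ell$. If $\theta\ge\delta$ and $|S_{ij}|\le\theta$ for all $ij\in\mathcal P$, then
\begin{equation}\label{eq:gainstab}
\big|(\ell-\tilde\ell)(B)-(\ell-\tilde\ell)(B')\big|\le Cpb\,\theta\delta .
\end{equation}
\end{prop}

\begin{proof}
Let $I\in B$ and $X=S_I$. Let $X^0$ be the block diagonal part of $X$ along $B'$, and let $O=X-X^0$. For $0\le t\le1$, the eigenvalues of $X^0+tO$ lie in $[1/(2M),2M]$. The function $\varphi(t)=-\log\det(X^0+tO)$ satisfies $\varphi'(0)=-\tr((X^0)^{-1}O)=0$ and $c\|O\|_F^2\le\varphi''\le C\|O\|_F^2$. Summing $\varphi(1)-\varphi(0)$ over the blocks gives \eqref{eq:gain}.

The gradient of $X\mapsto\log\det X^0-\log\det X$ is $(X^0)^{-1}-X^{-1}=(X^0)^{-1}OX^{-1}$. On the segment from $S_I$ to $\tilde S_I$, its Frobenius norm is at most $C|I|(\theta+\delta)$. Since $\|S_I-\tilde S_I\|_F\le|I|\delta$ and $\sum_I|I|^2\le pb$, we obtain \eqref{eq:gainstab}.
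\end{proof}

We now show that the two curves of dimension against penalty, on which the slope heuristic is based, are interleaved.

\begin{prop}\label{prop:inter}
There is a random variable $\Delta\ge0$ with $\E[\Delta\one_\Omega]\le Cb^5p\eps$ such that the following holds on $\Omega$. For all $\kappa\ge\kappa_0$ and $\eta\in(0,1]$,
\begin{equation}\label{eq:inter}
D(\tilde B(\kappa e^\eta))\le D(\hat B(\kappa))+\Delta/\eta,\qquad D(\hat B(\kappa e^\eta))\le D(\tilde B(\kappa))+\Delta/\eta .
\end{equation}
For all $B_1\in\mathcal B(S)$ and $B_2\in\mathcal B(\tilde S)$,
\begin{equation}\label{eq:dD}
d(B_1,B_2)\le|D(B_1)-D(B_2)|+\Delta .
\end{equation}
\end{prop}

\begin{proof}
Let $N_*=N(2\delta)+\tilde N(2\delta)$ and $\Delta=C(b^4N_*+b^2p\delta\sqrt n)$. The bound on the expectation follows from Proposition \ref{prop:window}. We work on $\Omega$.

\textbf{Matching the two collections.} To $B_1=B_\lambda(S)\in\mathcal B(S)$ we associate $B_1'=B_{\lambda+\delta}(\tilde S)$. Since
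\[
G_{\lambda+2\delta}(S)\subset G_{\lambda+\delta}(\tilde S)\subset G_\lambda(S),
\]
the partition $B_1'$ refines $B_1$ and belongs to $\mathcal B(\tilde S)$. A merge within a block of size at most $b$ adds between $1$ and $b^2$ to the dimension. Hence
\begin{equation}\label{eq:shadow}
d(B_1,B_1')\le N_*,\qquad0\le D(B_1)-D(B_1')\le b^2N_* .
\end{equation}
In the same way, we associate $B_2'=B_{\mu+\delta}(S)\in\mathcal B(S)$ to $B_2=B_\mu(\tilde S)\in\mathcal B(\tilde S)$. The partitions $B_1$ and $B_2'$ are nested, so $d(B_1,B_2')\le|D(B_1)-D(B_2')|$. Together with \eqref{eq:shadow} for $B_2$, this proves \eqref{eq:dD}.

Let $\lambda_b$ be the smallest $\lambda\ge0$ such that $B_\lambda(S)\in\mathcal B(S)$. The inclusions above also show that $|\lambda_b-\tilde\lambda_b|\le\delta$.

\textbf{Strong merges are always accepted.} Fix $\kappa\ge\kappa_0$, and let $\tau=C_1b\sqrt{\kappa/n}$ for a large constant $C_1$. By \eqref{eq:small}, we have $\delta\le\tau$. Let $\lambda>\tau\vee\lambda_b$, and suppose that $B_{\tau\vee\lambda_b}(S)$ has $j\ge1$ more merges than $B_\lambda(S)$. It then joins at least $j$ additional pairs whose entries exceed $\tau$ in absolute value. By \eqref{eq:gain}, passing to this partition decreases $\frac n2\ell$ by at least $cC_1^2b^2\kappa j$, while $D$ increases by at most $b^2j$.

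Choose $C_1$ so that $cC_1^2>e$. For every penalty constant at most $e\kappa$, the selected partition is then $B_\lambda(S)$ for some $\lambda\le\tau\vee\lambda_b$. The same holds for $\tilde S$.

\textbf{Comparing the minimizers.} Let $\kappa'=\kappa e^\eta$, $B_1=\hat B(\kappa)$ and $B_2=\tilde B(\kappa')$. If $\lambda_b\ge\tau$, then $B_1$ is the coarsest element of $\mathcal B(S)$. In this case, $D(B_2)\le D(B_2')+b^2N_*\le D(B_1)+\Delta$.

Otherwise, we can write $B_1=B_\lambda(S)$ with $\lambda\le\tau$, and $B_2=B_\mu(\tilde S)$ with $\mu\le\tau+\delta\le2\tau$. By optimality and \eqref{eq:shadow},
\begin{align*}
\tfrac n2\ell(B_1)+\kappa D(B_1)&\le\tfrac n2\ell(B_2')+\kappa D(B_2),\\
\tfrac n2\tilde\ell(B_2)+\kappa'D(B_2)&\le\tfrac n2\tilde\ell(B_1')+\kappa'D(B_1).
\end{align*}
Adding these inequalities gives
\begin{align*}
\frac2n(\kappa'-\kappa)\big(D(B_2)-D(B_1)\big)\le{}&\big[\ell(B_2')-\ell(B_2)\big]+\big[\tilde\ell(B_1')-\tilde\ell(B_1)\big]\\
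&+\big[(\ell-\tilde\ell)(B_2)-(\ell-\tilde\ell)(B_1)\big].
\end{align*}
Each of the first two brackets involves at most $b^2N_*$ pairs. These pairs are separated at a level at most $3\tau$, so their entries are at most $3\tau$ in absolute value. By \eqref{eq:gain}, each bracket is at most $Cb^2N_*\tau^2$. The partition $B_{3\tau}(S)$ refines both $B_1$ and $B_2$, so two applications of \eqref{eq:gainstab} bound the last bracket by $Cpb\tau\delta$. Since $\kappa'-\kappa\ge\kappa\eta$, we conclude that
\[
\eta\big(D(B_2)-D(B_1)\big)\le C\big(b^4N_*+b^2p\delta\sqrt{n/\kappa}\big)\le\Delta .
\]
The second inequality in \eqref{eq:inter} follows by symmetry.
\end{proof}

This yields the stability of single linkage combined with model selection.

\begin{theorem}\label{thm:sel}
Let the observations be iid $\mathcal N_p(0,\Sigma)$, with unit variances, eigenvalues in $[1/M,M]$ and $p\ge\max(3,\sqrt n)$. Let $\hat B$ and $\tilde B$ be selected among the cuts with blocks of size at most $b$, by either rule of Definition \ref{def:rules}. Then
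\[
\E\,d(\hat B,\tilde B)\le C\,p\;\frac{b^{7/2}(\log p)^{5/4}}{w^{3/2}}\Big(\frac kn\Big)^{1/4},
\]
where the expectation includes $V_1,V_2$, and $C$ depends only on $M$ and $\kappa_0$.
\end{theorem}

\begin{proof}
We use an elementary fact. Let $g$ be nonincreasing, with values in an interval of length $H$, and let $V$ be uniform on an interval of length $W$. Then, for all $s\ge0$,
\begin{equation}\label{eq:avg}
\E[g(V)-g(V+s)]\le sH/W .
\end{equation}

Fix the data in $\Omega$, and fix $\eta\in(0,1]$. For $u\ge u_0=\log\kappa_0$, let $f(u)=D(\hat B(e^u))$ and $\tilde f(u)=D(\tilde B(e^u))$. These functions take values in $[0,pb]$. They are nonincreasing, as one sees by adding the optimality inequalities for two penalties. By \eqref{eq:inter},
\[
\tilde f(u)-f(u)\le\tilde f(u)-\tilde f(u+\eta)+\Delta/\eta,
\]
and symmetrically. With \eqref{eq:avg}, this gives, for any $v,\tilde v\ge u_0$ that do not depend on $V_1$,
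\begin{equation}\label{eq:V1}
\E_{V_1}\big|f(v+wV_1)-\tilde f(\tilde v+wV_1)\big|\le\frac{pb}w\big(|v-\tilde v|+2\eta\big)+\frac{2\Delta}\eta .
\end{equation}
For penalized likelihood, we take $v=\tilde v=\log\kappa_*$.

For the slope heuristic, define $g(z)=\inf\{u\ge u_0:f(u)\le z\}$ for $z\ge0$, and define $\tilde g$ likewise. We take $v=g(T)+\log2$ and $\tilde v=\tilde g(T)+\log2$. By \eqref{eq:gain}, a partition $B$ improves $\frac n2\ell$ over the partition into singletons by at most $CnD(B)$. So $f$ and $\tilde f$ vanish beyond $\log(Cn)$. The nonincreasing functions $g$ and $\tilde g$ thus take values in an interval of length $CL$. Moreover, \eqref{eq:inter} gives $\tilde g(z+\Delta/\eta)\le g(z)+\eta$, that is,
\[
\tilde g(z)-g(z)\le\eta+\tilde g(z)-\tilde g(z+\Delta/\eta),
\]
and symmetrically. Since $T$ is uniform on an interval of length $wp$, \eqref{eq:avg} yields
\[
\E_{V_2}|v-\tilde v|\le2\eta+\frac{CL\Delta}{\eta wp}.
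\]

For both rules, we combine this with \eqref{eq:V1} and \eqref{eq:dD}, and integrate over the data. We obtain
\[
\E[d(\hat B,\tilde B)\one_\Omega]\le Cp\Big(\frac{b\eta}w+\frac{b^6L\eps}{\eta w^2}\Big).
\]
The choice $\eta=(b^5L\eps/w)^{1/2}$ gives the result. If this value exceeds $1$, the claimed bound is trivial.
\end{proof}

In particular, $o(p)$ modules change as soon as $kb^{14}(\log p)^5=o(nw^6)$. This allows $p$ to grow faster than any power of $n$, while $b$ grows and $w$ shrinks polynomially. The theorem can also be read without randomization. By Markov's inequality, for each $\Sigma$, all but a fraction $\alpha$ of the tuning constants in the window give a deterministic method that satisfies the bound with $C/\alpha$ in place of $C$.

\subsection{Stability of the edges}

Fix a deterministic penalty $\rho\in(0,1]$. For a positive definite matrix $X$, let $E(X)$ be the set of pairs $i\ne j$ in the support of $\hat\Theta(\rho;X)$. We first write each edge as a threshold rule.

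\begin{prop}\label{prop:glasso}
Fix $i\ne j$. There is a function $\psi(X)$, which does not depend on the entry $X_{ij}=X_{ji}$, such that
\[
ij\in E(X)\iff|X_{ij}-\psi(X)|>\rho .
\]
If $X$ and $X'$ have the same size, at most $b$, with eigenvalues at least $1/(2M)$ and diagonal entries at most $2$, then $|\psi(X)-\psi(X')|\le6Mb^3\|X-X'\|_{\max}$.
\end{prop}

\begin{proof}
Let $\Theta$ minimize the Graphical Lasso objective under the additional constraint $\Theta_{ij}=0$. Let $W=\Theta^{-1}$ and $\psi(X)=W_{ij}$. The constrained problem does not involve $X_{ij}$. By strict convexity, $ij\notin E(X)$ if and only if $\Theta$ is also the unconstrained minimizer. The only optimality condition that remains to be checked for this is $|W_{ij}-X_{ij}|\le\rho$, which proves the first claim.

Let $P$ be the sum of the penalty and of the convex indicator of the constraint, so that $W-X\in\partial P(\Theta)$. On the diagonal, this reads $W_{ll}=X_{ll}+\rho\le3$, hence $\|W\|_{\mathrm{op}}\le3b$. Since $P$ is positively homogeneous, $\tr((W-X)\Theta)=P(\Theta)\ge0$. Thus $\tr(X\Theta)\le b$ and $\|\Theta\|_{\mathrm{op}}\le2Mb$.

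Define $\Theta'$ and $W'$ from $X'$, and set $H=\Theta^{1/2}(W'-W)\Theta'^{1/2}$. Then $\Theta-\Theta'=\Theta^{1/2}H\Theta'^{1/2}$, and the monotonicity of $\partial P$ gives
\[
\|H\|_F^2=\langle W'-W,\Theta-\Theta'\rangle\le\langle X'-X,\Theta-\Theta'\rangle\le2Mb\,\|X'-X\|_F\|H\|_F .
\]
We conclude with $\|W'-W\|_F\le3b\|H\|_F$ and $\|X'-X\|_F\le b\|X'-X\|_{\max}$.
\end{proof}

The modules depend on the data, and a union bound over all possible modules would be too costly. Instead, we bound the probability of a near-tie inside a set by a small multiple of the probability that this set appears in the dendrogram.

\begin{prop}\label{prop:inside}
We have
\[
\E\Big[\one_\Omega\sup_{\lambda\ge0}\sum_{I\in B_\lambda(S),\ |I|\le b}\big|E(S_I)\triangle E(\tilde S_I)\big|\Big]\le Cpb^4\eps^{1/2}.
\]
\end{prop}

\begin{proof}
For $|I|\ge2$, let $\lambda^+(I)$ be the maximum, over spanning trees of $I$, of the smallest $|S_{ij}|$ on the tree. Let $\lambda^-(I)=\max_{i\in I,j\notin I}|S_{ij}|$, with $\lambda^-([p])=0$. Then $I\in B_\lambda(S)$ if and only if $\lambda^-(I)\le\lambda<\lambda^+(I)$.

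The quantity $\life(I)=\lambda^+(I)-\lambda^-(I)$ is $2$-Lipschitz in $S$ for the maximum norm. The sets with positive life are nested or disjoint, so there are at most $p-1$ of them. Set
\[
\gamma=b\,(C_0\eps)^{1/2}/\sqrt{nL}.
\]
By \eqref{eq:small}, we have $\delta\le\gamma\le1/(b\sqrt{nL})$.

\textbf{Short-lived modules.} If $I\in B_\lambda(S)$ and $\life(I)<\gamma$, then $I$ contains a pair with $|S_{ij}|=\lambda^+(I)\in(\lambda,\lambda+\gamma]$. For each $\lambda$, there are thus at most $N(\gamma)$ such blocks of size at most $b$. By Proposition \ref{prop:window}, they contribute at most $Cpb^3\gamma\sqrt{nL}$ to the expectation.

\textbf{Long-lived modules.} Fix a deterministic set $I$ with $2\le|I|\le b$, and a pair $ij$ in $I$. Let $\delta'=(1+6Mb^3)\delta$. Suppose that $\Omega$ holds, that $\life(I)\ge\gamma$ and that $ij\in E(S_I)\triangle E(\tilde S_I)$. By Proposition \ref{prop:glasso}, the following event then occurs:
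\[
\mathcal F=\Big\{\|S-\Sigma\|_{\max}\le C_0\sqrt{L/n},\quad\life(I)\ge\gamma,\quad\big||S_{ij}-\psi(S_I)|-\rho\big|\le\delta'\Big\}.
\]
We claim that
\begin{equation}\label{eq:rel}
\PP(\mathcal F)\le C\,\frac{\delta'}\gamma\,\PP(\life(I)>0).
\end{equation}
This is trivial if $2\delta'>\gamma$, so we assume $2\delta'\le\gamma$. Decompose the columns of the data matrix as
\[
Y_I=\sqrt n\,Q\,S_I^{1/2},\qquad Y_{I^c}=Y_I\beta+\Xi,\qquad\beta=\Sigma_I^{-1}\Sigma_{I,I^c}.
\]
The matrix $Q$ has orthonormal columns. By rotation invariance and Gaussian regression, $Q$, $S_I$ and $\Xi$ are independent. The columns of $\beta$ have norm at most $\sqrt M$.

Condition on $Q$, on $\Xi$, and on all entries of $S_I$ except $s=S_{ij}=S_{ji}$. This fixes $\psi(S_I)$, and $S=S(s)$ becomes a function of $s$. Since $nS_I$ is Wishart, the conditional density $\pi$ of $s$ satisfies
\[
(\log\pi)'(s)=(n-|I|-1)\big(S_I(s)^{-1}\big)_{ij}-n\big(\Sigma_I^{-1}\big)_{ij}.
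\]

Let $s_0$ be a value for which $\mathcal F$ holds, and let $|s-s_0|\le\gamma$. Then $\|S_I(s)-\Sigma_I\|_{\mathrm{op}}\le Cb\sqrt{L/n}$, so $|(\log\pi)'(s)|\le Cb\sqrt{nL}\le C/\gamma$. Hence $c\,\pi(s_0)\le\pi(s)\le C\pi(s_0)$.

The matrix square root is Lipschitz in operator norm on matrices whose eigenvalues are bounded below. Every column of $Y$ therefore moves by at most $C\sqrt n\,|s-s_0|$ in Euclidean norm. At $s_0$ the columns have norm at most $\sqrt{2n}$, so $\|S(s)-S(s_0)\|_{\max}\le C|s-s_0|$. It follows that $\life(I)>0$ whenever $|s-s_0|\le c\gamma$. The conditional probability of $\{\life(I)>0\}$ is thus at least $c\gamma\pi(s_0)$.

On the other hand, $\mathcal F$ confines $s$ to two intervals of length $2\delta'$. If one of them contains a value $s_0$ for which $\mathcal F$ holds, its conditional probability is at most $C\delta'\pi(s_0)$. This proves \eqref{eq:rel}.

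We sum \eqref{eq:rel} over the pairs and over the sets $I$, using $\sum_I\PP(\life(I)>0)\le p$. The long-lived modules then contribute at most $Cpb^5\delta/\gamma$. With our choice of $\gamma$, both contributions are at most $Cpb^4\eps^{1/2}$.
\end{proof}

\begin{theorem}\label{thm:edges}
Under the assumptions of Theorem \ref{thm:sel}, let $\rho\in(0,1]$ be deterministic.
\begin{enumerate}
\item[(i)] The two-step network $\hat E=\bigcup_{I\in\hat B}E(S_I)$ satisfies
\[
\E\,|\hat E\triangle\tilde E|\le C\,p\;\frac{b^{11/2}(\log p)^{5/4}}{w^{3/2}}\Big(\frac kn\Big)^{1/4}.
\]
\item[(ii)] Let $\hat E_b$ be the set of edges of the ordinary Graphical Lasso $\hat\Theta(\rho;S)$ that lie in connected components of size at most $b$. Then
\[
\E\,|\hat E_b\triangle\tilde E_b|\le C\,p\,b^4(\log p)^{3/4}\Big(\frac kn\Big)^{1/4}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In (ii), the components are the blocks of $B_\rho(S)$, and the edges in a block $I$ are $E(S_I)$ \cite{WFS,MH}. In both cases, we separate the blocks that are common to the two partitions from the others. The common blocks are handled by Proposition \ref{prop:inside}. By Proposition \ref{prop:metric}, the other blocks of size at most $b$ carry at most $3b^2/2$ times the distance between the partitions in edges. We bound the expected distance by Theorem \ref{thm:sel} in (i), and by Theorem \ref{thm:free} in (ii).
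\end{proof}

When the networks have at least of order $p$ edges, dividing these bounds by $p$ controls the normalized Hamming distance used in the experiments of \cite{DGM}. Part (ii) involves no averaging over tuning constants.

\section{Discussion and conclusion}\label{sec:disc}

At a fixed threshold, the stability of the modules of the Graphical Lasso is a property of the algorithm, and it holds for iid data with any distribution. It has two sources. Each edge is governed by functions that are monotone in the choice of each observation, and connectivity is governed by a submodular rank. Proposition \ref{prop:other} shows that the other usual linkages have no such guarantee. This gives a statistical basis for the preference for single linkage expressed in \cite{DGM}.

The guarantee is an average over the sample, whereas those for bagging hold on each data set. It also counts modules, not pairs of variables. One merge of two very large modules has a small effect on $d$ and a large effect on the Rand index, so our result is compatible with the usual warnings about chaining.

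For the full method, our answer to the question of \cite{DGM} has restrictions. The data are Gaussian and well conditioned, and the bounds are informative only for modules of size at most a small power of $n$. We prove stability for most tuning constants, not for a prescribed value such as the exact factor $2$. We do not cover the largest-jump and regression versions of the slope heuristic used in \cite{DG}, or a data-driven penalty in Step 2. We do not know whether the averaging can be removed, or whether the exponent $1/4$ can be raised to the exponent $1/2$ of Theorem \ref{thm:free}.

\begin{thebibliography}{99}\small

\bibitem{ASW} M. Adrian, J. A. Soloff and R. Willett. Stabilizing black-box model selection with the inflated argmax. arXiv:2410.18268, 2024.

\bibitem{Arlot} S. Arlot. Minimal penalties and the slope heuristics: a survey. \emph{J. Soc. Fr. Stat.}, 160, 2019.

\bibitem{AM} S. Arlot and P. Massart. Data-driven calibration of penalties for least-squares regression. \emph{J. Mach. Learn. Res.}, 10, 2009.

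\bibitem{BS} R. F. Barber and R. J. Samworth. Algorithmic stability via ensembling. arXiv:2609.10428, 2026.

\bibitem{BM} L. Birg\'e and P. Massart. Minimal penalties for Gaussian model selection. \emph{Probab. Theory Related Fields}, 138, 2007.

\bibitem{BE} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{J. Mach. Learn. Res.}, 2, 2002.

\bibitem{CM} G. Carlsson and F. M\'emoli. Characterization, stability and convergence of hierarchical clustering methods. \emph{J. Mach. Learn. Res.}, 11, 2010.

\bibitem{CCK} V. Chernozhukov, D. Chetverikov and K. Kato. Detailed proof of Nazarov's inequality. arXiv:1711.10696, 2017.

\bibitem{CS} K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.}, 4, 1989.

\bibitem{Day} W. H. E. Day. The complexity of computing metric distances between partitions. \emph{Math. Social Sci.}, 1, 1981.

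\bibitem{DG} E. Devijver and M. Gallopin. Block-diagonal covariance selection for high-dimensional Gaussian graphical models. \emph{J. Amer. Statist. Assoc.}, 113, 2018.

\bibitem{DGM} E. Devijver, M. Gallopin and R. Molinier. Stable network inference in high-dimensional graphical model using single-linkage. arXiv:2406.09865, 2024.

\bibitem{DW} L. Devroye and T. Wagner. Distribution-free performance bounds for potential function rules. \emph{IEEE Trans. Inform. Theory}, 25, 1979.

\bibitem{FHT} J. Friedman, T. Hastie and R. Tibshirani. Sparse inverse covariance estimation with the graphical lasso. \emph{Biostatistics}, 9, 2008.

\bibitem{IP} O. Israeli and Y. Peled. Noise sensitivity of the minimum spanning tree of the complete graph. arXiv:2306.07357, 2023.

\bibitem{Kane} D. M. Kane. The average sensitivity of an intersection of half spaces. \emph{Proc. STOC}, 2014. arXiv:1309.2987.

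\bibitem{LHBP} S. Li, W. He, R. Bai and P. Peng. Average sensitivity of hierarchical $k$-median clustering. arXiv:2507.10296, 2025.

\bibitem{StARS} H. Liu, K. Roeder and L. Wasserman. Stability approach to regularization selection (StARS) for high dimensional graphical models. \emph{Proc. NeurIPS}, 2010.

\bibitem{LKA} Z. Lyu, M. Kolar and B. Aragam. Fast and consistent structure learning in graphical models via approximate cross-validation. arXiv:2611.30822, 2026.

\bibitem{MH} R. Mazumder and T. Hastie. Exact covariance thresholding into connected components for large-scale graphical lasso. \emph{J. Mach. Learn. Res.}, 13, 2012.

\bibitem{MB} N. Meinshausen and P. B\"uhlmann. Stability selection. \emph{J. R. Stat. Soc. B}, 72, 2010.

\bibitem{MS} S. J. Montgomery-Smith. The distribution of Rademacher sums. \emph{Proc. Amer. Math. Soc.}, 109, 1990.

\bibitem{Nazarov} F. Nazarov. On the maximal perimeter of a convex set in $\mathbb{R}^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807, 2003.

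\bibitem{Peres} Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

\bibitem{RWRY} P. Ravikumar, M. J. Wainwright, G. Raskutti and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \emph{Electron. J. Stat.}, 5, 2011.

\bibitem{SBW} J. A. Soloff, R. F. Barber and R. Willett. Bagging provides assumption-free stability. \emph{J. Mach. Learn. Res.}, 25, 2024.

\bibitem{TWS} K. M. Tan, D. Witten and A. Shojaie. The cluster graphical lasso for improved estimation of Gaussian graphical models. \emph{Comput. Statist. Data Anal.}, 85, 2015.

\bibitem{WFS} D. M. Witten, J. H. Friedman and N. Simon. New insights and faster computations for the graphical lasso. \emph{J. Comput. Graph. Statist.}, 20, 2011.

\bibitem{Yu} B. Yu. Stability. \emph{Bernoulli}, 19, 2013.

\bibitem{YL} M. Yuan and Y. Lin. Model selection and estimation in the Gaussian graphical model. \emph{Biometrika}, 94, 2007.

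\end{thebibliography}

\end{document}
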